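# Monotone Closed Forms for IBM Model 3: A Sharp Approximation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Udupa and Maji proved that the basic computations of IBM Model 3 are NP-Hard or #P-Hard. They concluded, under complexity assumptions, that the model has no short closed form. We determine how far this conclusion can be strengthened for *monotone* closed forms, that is, circuits built from addition, multiplication, maximum and non-negative constants. We fix finitely many fertility tables, repeat them along the sentence, and let the two sentence lengths grow in proportion. For positive tables, we prove unconditionally that no circuit of subexponential size approximates the translation probability or the Viterbi score with a better worst-case exponent than the formula of Model 2. We bound the lower-order gain that a circuit of a given size can achieve, and construct an example that meets this bound up to a logarithmic factor in the exponent. As a consequence, the Poisson distributions are the only fertility laws that always admit an exact monotone closed form of subexponential size.

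## 1 Introduction

The IBM models (Brown et al., 1993) explain a French sentence $\mathbf f=f_1\dots f_m$ by an English sentence $\mathbf e=e_1\dots e_l$ and a hidden alignment $\mathbf a:\{1,\dots,m\}\to\{0,\dots,l\}$. Position 0 holds the null word, and the fertility $\phi_i$ counts the French positions sent to $i$. Model 3 has a lexicon model $\mathtt t$, a distortion model $\mathtt d$ and a fertility model $\mathtt n$. Put

$$x_{ji}=\mathtt t(f_j|e_i)\,\mathtt d(j|i,m,l),\qquad x_{j0}=\mathtt t(f_j|e_0),\qquad g_i(k)=k!\,\mathtt n(k|e_i).$$

Writing $\omega$ for the fertility factor of the null word, the model is

$$P(\mathbf f,\mathbf a|\mathbf e)=W(\mathbf a)\prod_{j=1}^m x_{j,a_j},\qquad W(\mathbf a)=\omega(\phi_0)\prod_{i=1}^l g_i(\phi_i).\tag{1}$$

We study two functions of the matrix $x$:

- **Conditional Probability:** $Z(x)=\sum_{\mathbf a}P(\mathbf f,\mathbf a|\mathbf e)$.
- **Viterbi Score:** $V(x)=\max_{\mathbf a}P(\mathbf f,\mathbf a|\mathbf e)$.

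In Model 2 the sum over alignments collapses to an expression of the form

$$c\prod_j\sum_i\lambda_ix_{ji}.\tag{2}$$

(Udupa and Maji, 2006) took up the question of whether Model 3 has anything comparable. They showed that computing $Z$ is #P-Hard and that Viterbi alignment is NP-Hard, using fertility tables chosen to suit the reductions. They then asked which restricted fertility models are tractable and what approximation guarantees are possible. (Fleming et al., 2015) added conditional hardness results for finding an alignment close to a Viterbi alignment.

Unconditional bounds come from monotone circuit complexity. When every fertility is forced to be 1, $Z$ is a permanent, and the exponential bound of (Jerrum and Snir, 1982) applies. That argument depends on which monomials are present, so it cannot separate a positive fertility table from Model 2. Bounds that depend on the values of the coefficients appear in (Yehudayoff, 2019) and in the program begun by (Hrubeš, 2020). The closest to ours are (Chattopadhyay et al., 2021; 2022), who prove exponential bounds for computing particular perturbations of (2) exactly. Lower bounds for approximation are known for dynamic programs on combinatorial problems (Jukna and Seiwert, 2020) and for probabilistic circuits on particular distributions (Le, 2026). We know of no earlier result that locates an approximation threshold for Model 3 in these models of computation.

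We consider sentences made of $N$ periods, each having $q$ English words with fixed fertility tables and $p$ French words. To positive tables we attach a number $\Delta\in[0,\infty]$, which is zero exactly when they are all Poisson. Our results for monotone circuits are these:

1. If $\Delta<\infty$, expressions of the form (2), with a counter for the null word, approximate $Z$ and $V$ within the ratio $\exp(\Delta N)$ in size $O(m^3)$.
2. For positive tables and every $\gamma<\Delta$, the ratio $\exp(\gamma N)$ requires size $2^{\Omega(m)}$.
3. If a table has a zero, every finite ratio requires size $2^{\Omega(m)}$, under a mild feasibility condition.
4. When the supremum defining $\Delta$ is attained, size $s$ improves on $\exp(\Delta N)$ by a factor of at most $\exp(O(\sqrt{m\ln s}\,\ln m))$. For one explicit table, a factor $\exp(\Omega(\sqrt{m\ln s}))$ is achievable for all $s$ from $m^6$ to $2^{\Omega(m)}$.
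5. For a common positive table whose tail is no lighter than exponential, exact evaluation needs size $2^{(1-\varepsilon)m}$ once $l/m$ is a large enough constant. The base 2 is optimal.

Results 1 and 2 form a sharp threshold: as the exponent drops below $\Delta$, the size jumps from cubic to exponential. No complexity assumption is used, and the tables are arbitrary rather than chosen by a reduction.

Section 2 gives the definitions and Section 3 the proofs. Section 4 explains the scope of the results, and Section 5 lists what remains open.

## 2 Problem Definition

### 2.1 Circuits

A *circuit* is a directed acyclic graph with one output. Its sources are variables $x_{ji}$ or non-negative real constants. Its other nodes are binary gates $+$, $\times$ or $\max$. Its *size* is the number of nodes. It may depend arbitrarily on $l$, $m$, $\omega$ and the fertility tables. Forward, inside and Viterbi recursions are all circuits.

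A circuit $C$ has *ratio* $R$ for $Z$ if $Z(x)\le C(x)\le R\,Z(x)$ whenever all $x_{ji}\in[0,1/m^2]$. The ratio for $V$ is defined in the same way. Every such $x$ comes from normalized parameters: take distinct words, let $\mathtt d=1/m$, and put the unused lexicon mass on a word outside $\mathbf f$.

All our statements about ratios hold for both $Z$ and $V$. The circuits we construct are valid for all $x\ge0$.

### 2.2 Sentences

Fix integers $p,q\ge1$ and tables $g_1,\dots,g_q$. The $N$th instance has $m=pN$ and $l=qN$, and the tables repeat with period $q$ along $\mathbf e$. The tables are *positive* if $g_i(k)>0$ for all $i$ and all $k\in\mathbb N=\{0,1,\dots\}$. Of the null word we assume only that $\omega\ge0$ and $\omega(0)>0$. It is *switched off* if $\omega(r)=0$ for all $r>0$. Implied constants may depend on $p$, $q$ and the tables.

### 2.3 The Threshold

For positive tables and $\phi\in\mathbb N^q$, let $H(\phi)=\sum_{i=1}^q\ln g_i(\phi_i)$. A *matched pair* consists of two finitely supported random vectors $\Phi,\Psi\in\mathbb N^q$ with

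$$\mathbb E\Phi=\mathbb E\Psi\quad\text{and}\quad\sum_i\mathbb E\Phi_i=p.$$

Its *gap* is $\mathbb EH(\Phi)-\mathbb EH(\Psi)$. We define $\Delta$ as the supremum of the gaps.

For example, let $p=q=1$. Take a Poisson table, multiply its mass at 1 by $\rho>0$, and renormalize. Then $\Delta=|\ln\rho|$, attained by the constant 1 and the uniform distribution on $\{0,2\}$. For a geometric table, $\Delta=\infty$.

## 3 Main Results

We begin with the upper bound and two standard facts about circuits. The central step is Lemma 5. It shows that a small circuit, once smoothed, cannot tell apart two randomly laid out block distributions that agree on every single position.

### 3.1 The Model 2 Approximation

**Lemma 1** *For positive tables, $\Delta=0$ if and only if every table is Poisson.*

**Proof:** A table is Poisson exactly when $\ln g_i$ is affine. If all tables are Poisson, every gap is zero.

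Otherwise some $\ln g_i$ has a non-zero second difference at some $k\ge1$. In coordinate $i$, compare the constant $k$ with the uniform distribution on $\{k-1,k+1\}$, and set the other coordinates to 0. Mix both distributions with the same point mass, in the same proportion, to bring the total mean to $p$. One ordering of the resulting pair has a positive gap. ■

**Lemma 2** *Let the tables be positive, $\Delta<\infty$ and $0\le m'\le m$. There are $\theta\in\mathbb R^l$ and $\beta\in\mathbb R$ such that every $\phi\in\mathbb N^l$ with sum $m'$ satisfies*

$$\beta-\Delta N\le\sum_{i=1}^l\ln g_i(\phi_i)-\theta\cdot\phi\le\beta.$$

**Proof:** Minimizing the range of the middle expression over $\theta$ is a finite linear program. Its dual maximizes the difference between the expectations of $\sum_i\ln g_i(\phi_i)$ under two distributions on these vectors that have equal means.

Restrict an optimal dual pair to a uniformly random period. This gives $\Phi,\Psi\in\mathbb N^q$ with equal means and total mean $m'/N\le p$, and $\mathbb EH(\Phi)-\mathbb EH(\Psi)$ is $1/N$ times the optimum. If $m'<m$, mix both with a common point mass at a large vector to raise the total mean to $p$. The mixing weight tends to 0 as that vector grows. Hence the optimum is at most $\Delta N$. ■

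For each $r$, apply Lemma 2 with $m'=m-r$ to obtain $\theta_r$ and $\beta_r$. With $[z^r]$ denoting the coefficient of $z^r$, consider

$$\sum_r\omega(r)\exp(\beta_r)\,[z^r]\prod_{j=1}^m\Big(zx_{j0}+\sum_{i=1}^l\exp(\theta_{r,i})\,x_{ji}\Big).$$

The coefficient of each alignment lies between $W(\mathbf a)$ and $\exp(\Delta N)W(\mathbf a)$. Each summand needs $O(lm+m^2)$ nodes. Replacing $+$ by $\max$ gives a circuit for $V$. We have proved the following.

**Theorem 1** *For positive tables with $\Delta<\infty$, there is a circuit of size $O(m^3)$ and ratio $\exp(\Delta N)$. If the null word is switched off, the circuit for $Z$ is a single expression (2).*

### 3.2 Structure of Circuits

A circuit is *set-multilinear on $S$* if each node $v$ has a *scope* $S_v$ of French positions such that:

- the variable $x_{ji}$ has scope $\{j\}$, constants have empty scope, and the output has scope $S$;
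- both children of a $+$ or $\max$ gate have the scope of the gate;
- the scope of a $\times$ gate is the disjoint union of the scopes of its children.

We write $C_v$ for the subcircuit at $v$. For an alignment $\mathbf a$ of the positions in $S$, we write $C(\mathbf a)$ for the value of $C$ when $x_{ji}=1$ if $a_j=i$ and $x_{ji}=0$ otherwise. Fixing the alignment of some positions leaves a set-multilinear circuit on the others, of the same size.

The next two lemmas adapt standard arguments (Valiant, 1980; Jerrum and Snir, 1982) to circuits that contain both $+$ and $\max$.

**Lemma 3** *A circuit of size $s$ and ratio $R$ yields a set-multilinear circuit $C$ on $\{1,\dots,m\}$, of size at most $s$, with $W(\mathbf a)\le C(\mathbf a)\le R\,W(\mathbf a)$ for all $\mathbf a$.*

**Proof:** Eliminate the zero constants. Let $\hat C_v$ be the polynomial obtained at $v$ by reading $\max$ as $+$. For $x\ge0$ it is within a constant factor of $C_v$. Let $o(v)$ be the least degree of its monomials.

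Whenever the children of a $+$ or $\max$ gate have different values of $o$, replace the gate by the child with the smaller value. By induction, node $v$ now computes $\lim_{\varepsilon\to0}\varepsilon^{-o(v)}C_v(\varepsilon x)$. Both $Z$ and $V$ are homogeneous of degree $m$ and positive at the all-ones matrix. So the output has $o=m$, and the new circuit has ratio $R$ for all $x\ge0$. Delete the nodes that do not feed the output.

Scale the variables of one position $j$ towards $0$ and towards $\infty$, keeping the others at 1. This shows that every monomial of the new $\hat C$ has degree exactly 1 in those variables. For each node $v$, there is a monomial whose product with any monomial of $\hat C_v$ occurs in $\hat C$. Hence all monomials of $\hat C_v$ have the same degree, 0 or 1, in the variables of position $j$. This defines the scopes.

Finally, $Z$ and $V$ both equal $W(\mathbf a)$ at the 0-1 matrix of $\mathbf a$. ■

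**Lemma 4** *Let $C$ be set-multilinear on $S$, with $|S|\ge2$, size at most $s$, and every node feeding the output. For each node $u$ of non-empty scope there is a set-multilinear circuit $C^u$ on $S\setminus S_u$, of size at most $s$, such that*

$$\max_{u\in U}C_uC^u\le C\le\sum_{u\in U}C_uC^u$$

*for each of the following sets $U$:*

*(a) the nodes with $|S|/3\le|S_u|\le2|S|/3$;*

*(b) the $\times$ gates with $|S_u|>|S|/2$ whose children both have scopes of size at most $|S|/2$.*

**Proof:** Say that $v$ is *above* $u$ if $u$ is a node of $C_v$. To form $C^u$, replace $u$ by the constant 1. Then replace each $+$ or $\max$ gate that has exactly one child above $u$ by that child. A $\times$ gate has at most one child above $u$, since its children have disjoint scopes. So $C^u$ is set-multilinear on $S\setminus S_u$.

Let $D^u_v$ be the new value at $v$ if $v$ is above $u$, and 0 otherwise. Induction gives $C_uD^u_v\le C_v$, which at the output is the first inequality.

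For the second, call $v$ *large* if $|S_v|\ge|S|/3$ in case (a), or if $|S_v|>|S|/2$ in case (b). We claim that $C_v\le\sum_{u\in U}C_uD^u_v$ for every large $v$. This is immediate for $v\in U$. Any other large node is a gate. A $+$ or $\max$ gate inherits the claim from its two children. A $\times$ gate outside $U$ has a large child, and we multiply the inequality for that child by the other child. ■

### 3.3 Distributions with Equal Marginals

Suppose there are $m=kB$ French positions. A *layout* divides them into $B$ numbered blocks, each an ordered list of $k$ positions.

For each $b\le B$, we are given a set $I_b$ of English positions and two distributions $\mu_b,\nu_b$ on $I_b^k$. We assume that *each single coordinate has the same law under $\mu_b$ and $\nu_b$*.

Given a layout, let $\Omega$ be the set of alignments that send block $b$ into $I_b$ for every $b$. Let $\mu$ and $\nu$ be the distributions on $\Omega$ that draw the blocks independently from the $\mu_b$ and the $\nu_b$. Let $\Omega_S$ be the set of restrictions of these alignments to $S$.

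Call a set-multilinear circuit $A$ on $S$ *live* if it is not identically zero on $\Omega_S$. For a live $A$ and a parameter $L\ge0$, define

$$F_A(\mathbf y)=\max_{\mathbf a\in\Omega_S}\big(\ln A(\mathbf a)-L\,\mathrm{dist}(\mathbf a,\mathbf y)\big),\qquad\mathbf y\in\Omega_S,$$

where dist is the Hamming distance. This function is finite, and changing one coordinate changes it by at most $L$. Put

$$\mathcal E(m,\tau)=\sqrt{m\tau}\,\big(1+\ln(m/\tau)\big).$$

**Lemma 5** *Let $C$ be set-multilinear on $m=kB\ge2$ positions, of size at most $s$, and suppose that $\tau=\ln(2s)$ lies in $[1,m]$. There is a layout for which, if $C$ is live, every $L\ge0$ satisfies*

$$\mathbb E_\mu F_C-\mathbb E_\nu F_C\le K_k(1+L)\,\mathcal E(m,\tau),\qquad K_k=6k(4k+18).$$

**Proof:** Let $\lambda=1+\ln(m/\tau)$, $h=\lceil2\lambda\rceil\le3\lambda$, $\sigma=\sqrt{m\tau h}$ and $\kappa=4k+18$. Since $h\ge2$ and $\tau\lambda\le m$, we have $2\le\sigma\le\sqrt3\,m$.

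*Step 1: a tree of circuits.* The root is $C$. A vertex $A$ with scope $S$ is a leaf if $|S|\le\sigma$. Otherwise we discard its unused nodes and give it as children the at most $2s$ circuits $A_u,A^u$ of Lemma 4(a).

Each step multiplies the size of the scope by a factor between $1/3$ and $2/3$. As $(2/3)^hm\le\exp(-\lambda/2)\,m\le\sigma$, the depth is at most $h$. So the tree has fewer than $2(2s)^h\le\exp(2\tau h)$ vertices, and every scope in it has size at least $\sigma/3$. The tree does not depend on the layout.

*Step 2: the layout.* Let $c(S)$ be the number of blocks with at least two positions in $S$. Choose the layout uniformly at random. Any $2r$ given slots of the layout all fall in $S$ with probability at most $(|S|/m)^{2r}$. For an integer $r\ge4k|S|^2/m$, this gives

$$\Pr[c(S)\ge r]\le\binom Br\Big(\frac{k^2}2\Big)^r\Big(\frac{|S|}m\Big)^{2r}\le\Big(\frac{\mathrm e\,k|S|^2}{2rm}\Big)^r\le\exp(-r).$$

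Take $r=\lceil4k|S|^2/m+2\tau h\rceil$ and a union bound over the tree. Since $\tau h=\sigma^2/m\le9|S|^2/m$, some layout satisfies

$$c(S)\le\kappa|S|^2/m\quad\text{for every scope }S\text{ in the tree}.\tag{3}$$

Fix this layout.

*Step 3: lone positions.* A position of $S$ is *lone in $S$* if no other position of its block is in $S$. Let $z$ assign to each lone position a value allowed by $\Omega$. Let $\mu_S^z$ be the distribution on $\Omega_S$ that equals $z$ on the lone positions and follows $\mu$ on the others. Define $\nu_S^z$ likewise. The randomness in each consists of $c(S)$ independent pieces of at most $k$ coordinates. For a live vertex $A$ with scope $S$, put

$$\delta(A)=\max_z\big(\mathbb E_{\mu_S^z}F_A-\mathbb E_{\nu_S^z}F_A\big).$$

If $A'$ is live with scope $S'\subseteq S$, then for every $z$,

$$\mathbb E_{\mu_S^z}F_{A'}-\mathbb E_{\nu_S^z}F_{A'}\le\delta(A').\tag{4}$$

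To see this, note that the positions lone in $S'$ are independent of one another and of the rest of $S'$. Each is either fixed by $z$ or drawn from a marginal common to $\mu$ and $\nu$. Their joint law is therefore the same under $\mu^z_S$ and $\nu^z_S$. The other positions of $S'$ are not lone in $S$, so they follow $\mu$ and $\nu$ respectively. Averaging over the positions lone in $S'$ gives (4). The same reasoning gives $\mathbb E_\mu F_C-\mathbb E_\nu F_C\le\delta(C)$.

*Step 4: the recursion.* At a live leaf, at most $kc(S)$ coordinates are random. By (3) and $|S|\le\sigma$,

$$\delta(A)\le Lk\,c(S)\le Lk\kappa\sqrt h\;|S|\sqrt{\tau/m}.\tag{5}$$

At a live inner vertex, keep those $u$ for which both $A_u$ and $A^u$ are live. The other products vanish on $\Omega_S$. Put $G_u=F_{A_u}+F_{A^u}$. The set $\Omega_S$ is a Cartesian product and Hamming distance is additive, so Lemma 4 gives

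$$\max_uG_u\le F_A\le\tau+\max_uG_u.\tag{6}$$

Fix $z$. Under $\mu^z_S$, each $G_u$ is a function of $c(S)$ independent pieces, and one piece changes it by at most $Lk$. The bounded differences estimate (McDiarmid, 1989) states that then

$$\mathbb E\exp\big(\xi(G_u-\mathbb EG_u)\big)\le\exp\big(\xi^2c(S)L^2k^2/8\big)\quad\text{for all }\xi>0.$$

Summing over the at most $s$ values of $u$, applying Jensen's inequality and optimizing $\xi$, we get

$$\mathbb E\max_u(G_u-\mathbb EG_u)\le Lk\sqrt{c(S)\tau}.$$

Now apply the right side of (6), then (4), and then the left side of (6):

$$\begin{aligned}
\mathbb E_{\mu_S^z}F_A&\le\tau+Lk\sqrt{c(S)\tau}+\max_u\mathbb E_{\mu_S^z}G_u\\
&\le\tau+Lk\sqrt{c(S)\tau}+\max_u\big(\delta(A_u)+\delta(A^u)\big)+\mathbb E_{\nu_S^z}F_A.
\end{aligned}$$

By (3) and $|S|>\sqrt{m\tau}$, it follows that

$$\delta(A)\le(1+Lk\kappa)\,|S|\sqrt{\tau/m}+\max_u\big(\delta(A_u)+\delta(A^u)\big).\tag{7}$$

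The scopes of $A_u$ and $A^u$ partition $S$. By induction from (5) and (7), a live vertex of height at most $i$ satisfies

$$\delta(A)\le(i+\sqrt h)(1+Lk\kappa)\,|S|\sqrt{\tau/m}.$$

At the root this is at most $2h(1+Lk\kappa)\sqrt{m\tau}\le K_k(1+L)\,\mathcal E(m,\tau)$. ■

### 3.4 The Lower Bound

**Lemma 6** *Let the tables be positive, and let some matched pair have gap $\gamma\ge0$. There is a constant $K$ such that, for all large $N$, every circuit of ratio $R$ and size at most $s$, with $\tau=\ln(2s)\le m/2$, satisfies*

$$\ln R\ge\gamma N-K\,\mathcal E(m,\tau).$$

**Proof:** The matched pairs supported within two given finite sets form a rational polytope, on which the gap is linear. Passing to a vertex, we get a pair $(\Phi,\Psi)$ with gap at least $\gamma$ whose probabilities have a common denominator $D$. So $\Phi$ is uniform on a list $\phi^1,\dots,\phi^D$ and $\Psi$ is uniform on a list $\psi^1,\dots,\psi^D$, with repetitions allowed. The fertilities in each list add up to $k=pD$.

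Let $B=\lfloor N/D\rfloor$, and let $I_1,\dots,I_B$ be disjoint groups of $D$ periods each. To draw from $\mu_b$, assign $\phi^1,\dots,\phi^D$ to the periods of $I_b$ in a uniformly random order. Then choose uniformly among the alignments of $k$ positions that have these fertilities. Define $\nu_b$ in the same way from the other list. Under both, a given French position goes to word $i$ of a given period with probability $\mathbb E\Phi_i/k=\mathbb E\Psi_i/k$. So the marginals agree.

Apply Lemma 3. Align the last $m-kB$ French positions to the leftover periods in a fixed way that has positive weight. Apply Lemma 5 to the resulting circuit $C$ on $kB$ positions. For $\mathbf a\in\Omega$ we have

$$\ln W(\mathbf a)=w_0+\sum_{b=1}^BH_b(\mathbf a),$$

where $w_0$ is a constant and $H_b$ is the sum of $H$ over the periods of $I_b$. The term $H_b$ depends only on block $b$. It equals $\alpha=D\,\mathbb EH(\Phi)$ throughout the support of $\mu$, and $\beta=D\,\mathbb EH(\Psi)$ throughout the support of $\nu$. Let $M$ be its largest value on $\Omega$, which does not depend on $b$ or $N$, and take $L=M-\beta$.

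For $\mathbf y$ in the support of $\mu$,

$$F_C(\mathbf y)\ge\ln C(\mathbf y)\ge w_0+B\alpha.\tag{8}$$

For $\mathbf y$ in the support of $\nu$, any $\mathbf a\in\Omega$ differs from $\mathbf y$ in at most $\mathrm{dist}(\mathbf a,\mathbf y)$ blocks. Hence $\ln W(\mathbf a)\le w_0+B\beta+L\,\mathrm{dist}(\mathbf a,\mathbf y)$, and so

$$F_C(\mathbf y)\le\ln R+w_0+B\beta.$$

Since $\mathcal E$ increases with its first argument, Lemma 5 gives

$$\ln R\ge B(\alpha-\beta)-K_k(1+L)\,\mathcal E(m,\tau).$$

Finally, $B(\alpha-\beta)\ge\gamma(N-D)$, and the constant $\gamma D$ is absorbed into $K$. ■

The quotient $\mathcal E(m,\tau)/m$ tends to 0 with $\tau/m$. Applying Lemma 6 to a pair whose gap exceeds a given $\gamma$, we obtain our main theorem.

**Theorem 2** *For positive tables and every $0\le\gamma<\Delta$, circuits of ratio $\exp(\gamma N)$ have size $2^{\Omega(m)}$.*

We next turn to tables with zeros, such as those with a maximum fertility.

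**Lemma 7** *Suppose that some $\phi\in\mathbb N^q$ with sum $p$ has $\prod_ig_i(\phi_i)>0$, and that some $g_i$ with $\phi_i\ge1$ has a zero. Then every circuit of finite ratio has size $2^{\Omega(m)}$, with a constant that does not depend on the ratio.*

**Proof:** Let $g_i(r)=0$, and let $\Phi$ be the constant $\phi$. Let $\Psi$ agree with $\phi$ outside coordinate $i$. In that coordinate, mix $r$ with $\phi_i+1$ if $r<\phi_i$, and with $\phi_i-1$ if $r>\phi_i$, so that the mean is $\phi_i$.

We may assume $\tau\le m/2$. Repeat the construction of Lemma 6 with an arbitrary $L$, giving the leftover periods the fertilities $\phi$. Inequality (8) still holds.

Now every block of an alignment $\mathbf y$ in the support of $\nu$ has weight zero. If $\mathbf a\in\Omega$ has $C(\mathbf a)>0$, then $W(\mathbf a)>0$, so $\mathbf a$ differs from $\mathbf y$ in every block. Thus $F_C(\mathbf y)\le\ln R+w_0+BM-LB$, and Lemma 5 yields

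$$LB\le\ln R+B(M-\alpha)+K_k(1+L)\,\mathcal E(m,\tau).$$

Dividing by $L$ and letting $L\to\infty$ gives $B\le K_k\,\mathcal E(m,\tau)$. Hence $\tau=\Omega(m)$. ■

Suppose all words share one table. If it is positive, Lemma 1 and Theorems 1 and 2 apply. If it has a zero, Lemma 7 applies with $q=1$ and any $p\ge1$ in its support. This gives a dichotomy.

**Theorem 3** *Let all words share a fertility distribution $\mathtt n$ with $\mathtt n(0)<1$. If $\mathtt n$ is Poisson, then $Z$ and $V$ have exact circuits of polynomial size. Otherwise there is an integer $p$ such that exact circuits for $m=pl$ have size $2^{\Omega(m)}$.*

### 3.5 The Error Term Is Nearly Optimal

If a matched pair attains $\Delta$, Lemma 6 limits the gain over Theorem 1 to a factor $\exp(O(\sqrt{m\ln s}\,\ln m))$. One might expect the true gain to be only polynomial in $s$. We show that the square root is necessary.

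Let $p=q=1$, switch off the null word, and use a Poisson table with its mass at 1 halved. Up to a constant factor, $W(\mathbf a)=2^{-u(\mathbf a)}$, where $u(\mathbf a)$ counts the words of fertility 1. Here $\Delta=\ln2$ is attained. Write $v(\mathbf a)=(\phi_i-1)_{i=1}^m$.

**Lemma 8** *For every integer $1\le r\le m/4$ there is a set $\Sigma\subseteq\{\pm1\}^m$ of at most $2m\cdot11^r$ vectors with the following property. If $u(\mathbf a)\le m/2$, then $\zeta\cdot v(\mathbf a)\ge\sqrt{mr}/4$ for some $\zeta\in\Sigma$.*

**Proof:** The vector $v=v(\mathbf a)$ has at least $m/2$ non-zero integer entries. Divide its coordinates into $r$ groups, each with at least $m/(4r)$ of them. For a uniformly random $\zeta$, the contribution $X$ of one group to $\zeta\cdot v$ is symmetric, with $\mathbb EX^2\ge m/(4r)$ and $\mathbb EX^4\le3(\mathbb EX^2)^2$.

The Paley–Zygmund inequality gives $\Pr[X^2\ge\mathbb EX^2/4]\ge3/16$. So $X\ge\frac14\sqrt{m/r}$ with probability at least $3/32>1/11$. All groups do so with probability at least $11^{-r}$.

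There are fewer than $4^m$ fertility vectors. Therefore $2m\cdot11^r$ independent samples serve all of them, except with probability at most $4^m\exp(-2m)<1$. ■

Put $T=\sqrt{mr}/8$, and give each alignment the coefficient

$$C(\mathbf a)=2^{-T}+\big|\{\zeta\in\Sigma:\zeta\cdot v(\mathbf a)\ge2T\}\big|.$$

Since $\zeta\cdot v(\mathbf a)=\sum_j\zeta_{a_j}-\sum_i\zeta_i$, each $\zeta$ costs $O(m^2)$ nodes: scan the French positions and keep the running sum as the state.

We have $C\ge W$. The first term ensures this when $u(\mathbf a)\ge T$, and Lemma 8 ensures it otherwise.

For the other direction, the first term is at most $2^{m-T}W(\mathbf a)$. If the second term is non-zero, then $\|v(\mathbf a)\|_1\ge2T$. This norm is twice the number of words of fertility 0, so $W(\mathbf a)\ge2^{T-m}$. The ratio is therefore at most $(|\Sigma|+1)2^{m-T}$. The same bounds hold with $\max$ in place of $+$.

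Given $s\ge m^6$, choose $r=\lfloor\ln s/(3\ln11)\rfloor$. For large $m$ the size is $O(m^3s^{1/3})\le s$, and the ratio is at most $s\,2^{m-T}$. When $(\ln s)/m$ is small enough, $r\le m/4$ and $s\le2^{T/2}$. This proves the following.

**Theorem 4** *For this table there are constants $c,c'>0$ such that, for all large $m$ and all $m^6\le s\le2^{cm}$, some circuit of size at most $s$ has ratio $\exp(\Delta N-c'\sqrt{m\ln s})$.*

### 3.6 The Base of the Exponential

Exact circuits of size $O(lm^22^m)$ always exist. Process the pairs $(i,j)$ in lexicographic order, keeping as the state the set of French positions already aligned and the fertility of the current word. For many tables the base 2 cannot be lowered.

**Theorem 5** *Let all words share a positive table with $\limsup_k\mathtt n(k)^{1/k}>0$, such as a geometric or negative binomial table. For every $\varepsilon>0$ there is a $K$ such that, for all large $m$ and all $l\ge Km$, a circuit of size $s$ and ratio $R$ satisfies $sR\ge2^{(1-\varepsilon)m}$.*

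**Proof:** We use only alignments that avoid the null word. On these, replacing $\mathtt n(k)$ by $c\lambda^k\mathtt n(k)$ multiplies $W$ by a constant. So assume that $\mathtt n(0)=1$, $\limsup\mathtt n(k)^{1/k}=1$ and $W=\prod_i\phi_i!\,\mathtt n(\phi_i)$.

Fix a small $\eta>0$, and choose in turn:

- $A\ge1$ with $\mathtt n(r)\le A\exp(\eta r)$ for all $r$;
- $k\ge1$ with $\mathtt n(k)\ge\exp(-\eta k)$ and $A^3(k+1)^2\le\exp(\eta k)$;
- $K$ with $2(2/K)^\eta<2^{-k}$.

Apply Lemma 3. By aligning fewer than $k$ French positions to one reserved English word, we may assume $m=kB$. Lemma 4(b) gives at most $s$ terms $T=T_1T_2T_3$ whose sum is at least $W$, each with $T\le RW$. The scopes $S_1,S_2,S_3$ of the factors partition the positions, and each has size at most $m/2$.

Draw $\mathbf a$ by splitting the French positions uniformly into $B$ blocks of size $k$ and sending the blocks to distinct, uniformly random English words. Then $W(\mathbf a)=(k!\,\mathtt n(k))^B$. For any set of at most $2m$ English words, the probability that at least $\eta B$ blocks land in it is at most

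$$2^B(2/K)^{\eta B}<2^{-m}.\tag{9}$$

Fix one term. Write $\mathbf a_r$ for the restriction of $\mathbf a$ to $S_r$. For a partial alignment $\mathbf y$, write $\mathbf y!$ for the product of the factorials of its fertilities. Let $\theta_r$ be the largest number with

$$\Pr[T_r(\mathbf a_r)\ge\theta_r\,\mathbf a_r!]\ge2^{-m}.$$

By (9), we can choose in turn possible values $\mathbf y_r$ of $\mathbf a_r$ with $T_r(\mathbf y_r)\ge\theta_r\,\mathbf y_r!$, each sharing fewer than $\eta B$ English words with the earlier ones. Their union $\mathbf y$ uses at most $3B$ English words. At most $2\eta B$ of these are shared, and each has fertility at most $3k$. Hence

$$W(\mathbf y)\le A^{3B}\exp(\eta m)\,3^{6\eta m}\,\mathbf y_1!\,\mathbf y_2!\,\mathbf y_3!.$$

Since $T(\mathbf y)\le RW(\mathbf y)$, we get $\theta_1\theta_2\theta_3\le RA^{3B}\exp(8\eta m)$.

Let $k_{br}$ count the positions of block $b$ in $S_r$. By the maximality of the $\theta_r$, outside an event of probability at most $3\cdot2^{-m}$,

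$$\frac{T(\mathbf a)}{W(\mathbf a)}\le RA^{3B}\exp(9\eta m)\prod_b\binom k{k_{b1},k_{b2},k_{b3}}^{-1}.$$

There are at most $(k+1)^{2B}$ arrays $(k_{br})$. Each possible array has probability

$$\prod_b\binom k{k_{b1},k_{b2},k_{b3}}\Big/\binom m{|S_1|,|S_2|,|S_3|}.$$

The shares $|S_r|/m$ are at most $1/2$, so their entropy is at least one bit and the denominator is at least $2^m/(m+1)^2$. Therefore

$$\mathbb E[T/W]\le R\,2^{-m}\big(3+(m+1)^2\exp(10\eta m)\big).$$

These expectations add up to at least 1 over the at most $s$ terms. Taking $\eta$ small completes the proof. ■

### 3.7 Counts, and IBM Models 4 and 5

The unnormalized lexicon, distortion and fertility counts in (Udupa and Maji, 2006) have the form $\sum_{\mathbf a}P(\mathbf f,\mathbf a|\mathbf e)\chi(\mathbf a)$, where $\chi$ is an integer between 0 and $l+m$. Theorem 2 holds for each such count that concerns words of the sentence pair and, for a fertility count, a fixed fertility. Indeed, Lemma 3 applies with $W\chi$ in place of $W$. In Lemma 6, reserve a constant number of periods and French positions, and align them so that $\chi\ge1$ for every completion. The remaining circuit lies between $W$ and $(l+m)RW$, and the error term absorbs $\ln(l+m)$.

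When the distortion functions of Models 4 and 5 are set to 1, these models take the form (1) with $g_i(k)=\mathtt n(k|e_i)$. The proofs of Theorems 1 and 2 and of Lemma 7 do not use how $g_i$ arises from $\mathtt n$, so they apply to this case too.

## 4 Discussion

The number $\Delta$ measures the part of the fertility model that is not determined by mean fertilities. Model 2 accounts for the means by giving each English word a multiplier, and by duality a matched pair certifies what multipliers cannot do. Lemma 5 shows that the same certificate defeats every circuit of subexponential size.

Two ingredients have precedents. Pairs of distributions with equal marginals characterize the power of sketching algorithms for constraint satisfaction (Chou et al., 2021). Gadgets are embedded at random, to cope with the many partitions a circuit may use, in (Chattopadhyay et al., 2022). What we add is the recursion of Lemma 5. It follows the circuit down to scopes in which almost all positions are lone, and it pays only for the positions that are not. This is why it reaches the exact threshold.

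Within monotone circuits, the results answer two of the questions of (Udupa and Maji, 2006). Restricting a common fertility distribution yields short exact closed forms only if it is Poisson. Accepting an approximation yields the exponent of Model 2 and no better.

The bounds do not cover subtraction, division, or branching on the input, and these operations can matter. Division gives exponential savings for some polynomials (Fomin et al., 2016). When all fertilities equal 1, $Z$ has a randomized polynomial time approximation scheme (Jerrum et al., 2004), although Lemma 7 excludes every finite ratio for small circuits. Our ratios are also worst-case over the lexicon and distortion parameters, so they say nothing about accuracy on a particular corpus.

## 5 Conclusions

For every periodic family of positive fertility tables, we have determined the best approximation exponent that monotone closed forms of subexponential size can achieve for Model 3. Two quantitative questions remain. The first is whether the logarithmic factor between Lemma 6 and Theorem 4 can be removed. The second is the optimal base of exact evaluation for tables with bounded support or rapidly decaying tails, which Theorem 5 does not cover.
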